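# SHARP BAHADUR EXPONENTS FOR HODGES–LEHMANN ESTIMATES OF ORDER $m$

Claude

*Autonomous unpublished manuscript*

Let $H$ be the distribution function of the average of $m\ge2$ i.i.d. real observations. Suppose that $H$ is twice differentiable at its median, has positive slope there, and is Hölder continuous of order $\alpha\in(0,1]$ on the whole line. We show that the normalized Bahadur remainder of the Hodges–Lehmann estimate of order $m$ is $O_P(n^{-(1+s)/4})$, where $s=\alpha(m-1)/(m+1)$ for $m\ge3$ and $s=\alpha/2$ for $m=2$. Examples with unbounded support show that no smaller order is valid under these assumptions. Symmetry of the observations does not help when $m$ is odd, but gives $O_P(n^{-1/2})$ when $m$ is even.

**Key words and phrases:** Bahadur representation, Hodges–Lehmann estimate, U quantiles, concentration function, lower bound.

**AMS subject classification:** Primary 62G20; secondary 60E15, 60F15, 62G30.

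**1. Introduction.** Let $X,X_1,X_2,\ldots$ be i.i.d. real random variables with law $F$, and fix $m\ge2$. Write $H$ for the distribution function of $(X_1+\cdots+X_m)/m$, and $H_n$ for the empirical distribution function of the $\binom nm$ such averages formed from $X_1,\ldots,X_n$. A median $\theta_n$ of $H_n$ is a Hodges–Lehmann estimate of order $m$ (Hodges and Lehmann (1963), Chaudhuri (1992)). If $H$ has slope $h_0>0$ at its median $\theta_0$, the normalized Bahadur remainder is
$$R_n=n^{1/2}\Big(\theta_n-\theta_0+\frac{H_n(\theta_0)-1/2}{h_0}\Big).$$

Choudhury and Serfling (1988) bounded $R_n$ by $n^{-1/4}$ times logarithmic factors. Bose (1996, 1998) deduced such a bound from his theorem on convex minimization of U functionals (see Example 2 of the 1996 report, whose numbering we use). These results restrict only $H$, so $F$ need not have a density. Their exponent is the one found by Bahadur (1966) and Kiefer (1967) for the ordinary median.

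The closest earlier work is Arcones (1996). He showed that the order of the remainder of a U quantile is governed by a local variance, and that it ranges from the order for a sample quantile to the order for a smooth functional. His conditions are imposed on that variance. This leaves the question of how much the averaging of $m$ observations must improve the exponent $1/4$ when, as in Bose's result, only $H$ is restricted.

We answer this question for $H$ that is smooth at its median and satisfies a global Hölder condition. For example, if $H$ has a bounded density and $m\ge3$, the best exponent is
$$\frac{m}{2(m+1)}.$$
Under local conditions alone, the exponent $1/4$ cannot be raised for any $m$. For symmetric $F$ the answer depends on the parity of $m$. To our knowledge these worst case exponents have not been determined before. The upper bound for $m=2$ is elementary, and the main content concerns $m\ge3$.

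The upper bound rests on a sharp inequality between the concentration functions of sums of $m-1$ and of $m$ observations. Its proof adapts an idea of Sağlam (2018), who compared walks of lengths $k$ and $k+2$ by inserting a backward step at a random time. The lower bound comes from laws built on the edges of a layered cycle.

The theorems are stated and discussed in Section 2 and proved in Section 3, which ends with three lemmas.

**2. Main results and examples.** Throughout, $\theta_n$ is a measurable symmetric function of $X_1,\ldots,X_n$ with $H_n(\theta_n-)\le1/2\le H_n(\theta_n)$. For $s,\alpha\in[0,1]$ consider the following conditions.

(I) For some $h_0>0$, $\ H(\theta_0+t)=\frac12+h_0t+O(|t|^{(3+s)/2})$ as $t\to0$.

(II) For some $C$, $\ H(x+t)-H(x)\le Ct^\alpha$ for all $x\in\mathbb R$ and $t>0$.

Condition (I) is Bose's condition (VII) for this estimate. It holds for every $s\le1$ if $H$ is twice differentiable at $\theta_0$ with positive slope. Condition (II) is empty for $\alpha=0$, and for $\alpha=1$ it says that $H$ has a bounded density. Put
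$$\beta_2=\frac12,\qquad \beta_m=\frac{m-1}{m+1}\quad(m\ge3).$$

THEOREM 1. *Suppose that (II) holds and that (I) holds with $s=\alpha\beta_m$. Then*
$$R_n=O_P\big(n^{-(1+s)/4}\big),\qquad R_n=O\big(n^{-(1+s)/4}(\log\log n)^{(3+s)/4}\big)\quad\text{almost surely.}\tag{2.1}$$

THEOREM 2. *Suppose that $m$ is even, $F$ is symmetric and (I) holds for some $s\in[0,1]$. Then (2.1) holds with this $s$.*

The next theorem shows that Theorem 1 is sharp, however smooth $H$ is near its median.

THEOREM 3. *Let $m\ge2$, $0<\alpha\le1$ and $s=\alpha\beta_m$, and let $\eta_n>0$ be any sequence tending to zero. There is a law $F$ with an everywhere positive density, symmetric if $m$ is odd, with the following properties.*

*(a) Condition (II) holds, $H$ is infinitely differentiable near $\theta_0$, and $H'(\theta_0)>0$.*

*(b) $R_n$ is not $O_P(\eta_nn^{-(1+s)/4})$, and almost surely*
$$\limsup_{n\to\infty}\frac{|R_n|}{\eta_nn^{-(1+s)/4}}=\infty .$$

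*(c) For some $c>0$ and all large $n$, $\ P\big(|R_n|\ge cn^{-(1+s)/4}/\log n\big)\ge c$.*

The constant $\beta_m$ comes from the following inequality. Let $S_k=X_1+\cdots+X_k$ and $Q_k(t)=\sup_xP(x\le S_k\le x+t)$.

THEOREM 4. *For every law $F$, every $k\ge2$ and every $t>0$,*
$$Q_k(t)\le(k+1)^2\,Q_{k+1}(t)^{k/(k+2)}.\tag{2.2}$$
*For each $k\ge2$, no larger exponent is valid, whatever constant depending on $k$ is used.*

Sağlam (2018) proved that $\langle v,A^{k+2}u\rangle\ge\langle v,A^ku\rangle^{1+2/k}$ for a symmetric nonnegative matrix $A$ and nonnegative unit vectors $u,v$. This gives the lattice form of (2.2) for symmetric laws. Because convolution is commutative, his device also works without symmetry.

EXAMPLE 1 (Local conditions). Bose assumes (I) with $s=0$ and a bounded density of $H$ near $\theta_0$. Every law in Theorem 3 meets these assumptions. Taking $\alpha$ small shows that they imply $R_n=O_P(n^{-\rho})$ for no $\rho>1/4$, even when $F$ has a positive density. Theorem 1 with $\alpha=0$ gives Kiefer's order $n^{-1/4}(\log\log n)^{3/4}$.

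EXAMPLE 2 (Bounded density). Let $H$ have a bounded density and satisfy (I) with $s=1$. Then $R_n=O_P(n^{-\rho})$ for the following values of $\rho$.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| all $F$ | 3/8 | 3/8 | 2/5 | 5/12 | 3/7 | 7/16 |
| symmetric $F$ | 1/2 | 3/8 | 1/2 | 5/12 | 1/2 | 7/16 |

The value $1/2$ is the usual one for a smooth functional. Every other entry is best possible by Theorem 3. In particular, the worst case over symmetric laws is not monotone in $m$.

EXAMPLE 3 (Other kernels). The improvement in Theorem 1 uses the additive form of the kernel. Replace the average by $\max(x_1,\ldots,x_m)$ and let $F$ be uniform on $[0,1]$. Then $H(t)=t^m$ has a bounded density. But $H_n=F_n^m+O(1/n)$, where $F_n$ is the empirical distribution function, so the remainder has the order of that of a sample quantile.

Two questions remain. First, our almost sure upper and lower bounds differ by a power of $\log\log n$. Second, the laws in Theorem 3 are contaminated normal laws whose contamination is spread very far out. We do not know whether the exponents are the same for compactly supported $F$.

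**3. Proofs.** The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. Replacing $X_i$ by $(X_i-\theta_0)/m$, we take $\theta_0=0$ and let $H,H_n$ refer to sums of $m$ observations instead of averages. Define
$$f_t(x)=P(S_{m-1}\le t-x),\qquad L_n(t)=mn^{-1/2}\sum_{i=1}^n\{f_t(X_i)-H(t)\},$$
and define $D_n$ by
$$n^{1/2}\{H_n(t)-H(t)\}=L_n(t)+D_n(t).\tag{3.1}$$
For $J=[t_0,t_1]$ put $V(J)=E\{f_{t_1}(X)-f_{t_0}(X)\}^2$. Since $0\le f_{t_1}-f_{t_0}\le Q_{m-1}(t_1-t_0)$ and $Ef_t(X)=H(t)$,
$$V(J)\le Q_{m-1}(t_1-t_0)\,\{H(t_1)-H(t_0)\}.\tag{3.2}$$

PROOF OF THEOREM 4. First let $X$ be integer valued. Put $a_i(x)=P(S_i=x)$, with $S_0=0$, and $q_i=\max_xa_i(x)$. Fix $x$ with $a_k(x)=q_k$. For each $i=1,\ldots,k$,
$$q_{k+1}\ge\sum_ya_1(y)a_{k+1}(x+y)=\sum_{u,v}a_i(v)\,a_1(v-u)\,a_{k-i+1}(x-u).$$
Given $S_k=x$, the pair $(S_{i-1},S_i)$ equals $(u,v)$ with probability $a_{i-1}(u)a_1(v-u)a_{k-i}(x-v)/q_k$. Keeping only the pairs for which this is positive gives
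$$q_{k+1}\ge q_k\,E(Z_i\mid S_k=x),\qquad Z_i=\frac{a_i(S_i)}{a_{i-1}(S_{i-1})}\cdot\frac{a_{k-i+1}(x-S_{i-1})}{a_{k-i}(x-S_i)}.$$
On $\{S_k=x\}$ both ratios telescope, so $Z_1\cdots Z_k=q_k^2$. Averaging over $i$ and using the inequality of arithmetic and geometric means, we obtain
$$q_{k+1}\ge q_k^{1+2/k}.\tag{3.3}$$

For general $F$, let the $q_i$ refer to the variables $\lfloor X_j/t\rfloor$. The sum of the first $i$ of these lies in $(S_i/t-i,\,S_i/t]$. Hence $Q_k(t)\le(k+1)q_k$ and $q_{k+1}\le(k+1)Q_{k+1}(t)$, and (2.2) follows from (3.3).

For sharpness, let $X$ be uniform on the $kK^2$ edges of Lemma 3 below. Take the generators there to be distinct powers of a large integer, so that formally distinct sums of at most $k+1$ edges are distinct integers. Parts (a) and (b) of that lemma give
$$Q_k(1/2)\ge cK^{-k},\qquad Q_{k+1}(1/2)\le CK^{-k-2},$$
with constants depending only on $k$. Now let $K\to\infty$. ∎

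PROOF OF THEOREM 1. For $m=2$ we have $Q_1(t)^2\le Q_2(2t)$, and for $m\ge3$ we have (2.2). In both cases (II) gives
$$Q_{m-1}(t)\le Ct^{s}.\tag{3.4}$$
By (3.2) and (I), $V([-t,t])=O(t^{1+s})$ as $t\downarrow0$. Lemma 2 below now gives (2.1). ∎

PROOF OF THEOREM 2. By (I), zero is the only median of $H$, so it is the centre of symmetry. The characteristic function $\hat F$ is therefore real, and $\hat F^m\ge0$. Condition (I) also gives $|H(x)-1/2-h_0x|\le C|x|^{3/2}$ for all $x$. With $\phi$ the standard normal density, integration by parts yields
$$\frac1{2\pi}\int\hat F(\xi)^me^{-t^2\xi^2/2}\,d\xi=\int t^{-1}\phi(x/t)\,dH(x)=h_0+O(t^{1/2}).$$
By monotone convergence, $\int\hat F^m=2\pi h_0$. Subtracting and taking $t=1/T$ shows that $\int_{|\xi|\ge T}\hat F^m\le CT^{-1/2}$. Hölder's inequality then gives
$$\int_{T\le|\xi|\le2T}|\hat F|^{3m/4}\le CT^{1/4-3/8}.$$
Summing over dyadic $T$, we find that $|\hat F|^{3m/4}$ is integrable.

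If $m\ge4$, then $m-1\ge3m/4$. So $S_{m-1}$ has a bounded density and $V([-t,t])\le Ct^2$. If $m=2$, the Hausdorff–Young inequality shows that $F$ has a density $f\in L^3$, and Hölder's inequality gives $V([-t,t])\le4t^2\int f^3$. In both cases Lemma 2 applies. ∎

PROOF OF THEOREM 3. Put $k=m-1$ and $\delta_j=2^{-j}$ for $j\ge1$. At each scale $\delta_j$ we give $S_k$ a spike nearly as large as (3.4) permits. One further, rare observation moves this spike next to the median. The spikes are shaped so that their contributions to the density of $S_m$ add up to a constant near zero. They then leave $H$ smooth there while making $V$ large.

*Step 1: parameters.* Choose $j_1<j_2<\cdots$ such that $\eta_n\le2^{-i}$ for $n=4^{j_i}$. Choose $A\ge1$ with $(1+1/A)^{2m}\le2^{\alpha/2}$, and set
$$w_j=\sum_{i\ge1}\frac{2^{-i}}{(A+|j-j_i|)^2},\qquad \tau_j=(w_j\delta_j^\alpha)^{1/(m+1)},\qquad K_j=\lceil w_j/\tau_j\rceil .$$
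Then
$$\sum_jw_j<\infty,\qquad cj^{-2}\le w_j\le1,\qquad w_{j_i}\ge c2^{-i}.\tag{3.5}$$
Also $2^{-\alpha/2}\le(w_{j+1}/w_j)^m\le2^{\alpha/2}$. Thus $\tau_j$ decreases and $w_j/\tau_j$ increases, both at least geometrically. Consequently
$$K_j\asymp w_j/\tau_j=\tau_j^m\delta_j^{-\alpha},\qquad\sum_{j\ge i}\tau_j\le C\tau_i,\qquad\sum_{i\le j}K_i\le CK_j.\tag{3.6}$$

Let $W$ be a sum of $k$ independent uniform variables on $[0,1]$, and let $B$ be an independent binomial $(k,1/2)$ variable. Put
$$\chi(t)=P(1+W\le t),\qquad \zeta(t)=I(t\ge1)-P(2+B\le t).$$
The function $\zeta$ takes values in $[0,1]$, vanishes outside $[1,k+2]$, is at least $1/2$ on $[1,3)$, and has integral $1+k/2$. Since $B+W$ is distributed as $2W$,
$$E\zeta(t-W)=\chi(t)-\chi(t/2).\tag{3.7}$$
Let $Y$ have density $\zeta/(1+k/2)$.

*Step 2: a finite measure $\nu$.* A *site* is a real number together with a weight and a noise law. The measure $\nu$ will be the sum, over all sites, of the weight times the law of the site plus its noise. The sites are integer combinations of *generators*, which are distinct positive powers of $10m^2$.

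For $m\ge3$, a *positive cluster of level $j$* uses generators $b$ and $v_{l,u}$, where $l\in\mathbb Z/k\mathbb Z$ and $1\le u\le K_j$. It has two kinds of sites.

- The *edge sites* are $b+v_{l,u}-v_{l+1,u'}$. Each has weight $w_j/K_j^2$ and noise uniform on $[0,\delta_j]$.
- The *probe* is $-kb$. It has noise $\delta_jY$ and weight $\epsilon_j=(1+k/2)\delta_j/\pi_j$, where $\pi_j=k!\,(w_j/K_j)^k$.

The weight of a tuple of sites is the product of their weights. By Lemma 3(b), $\pi_j$ is the total weight of the ordered $k$-tuples of edge sites with sum $kb$. By (3.6) and $\delta_j\le\delta_j^\alpha$, we have $\pi_j\asymp\tau_j^k$, and every site of level $j$ has weight at most $C\tau_j/K_j$.

For $m=2$, a positive cluster has a single edge site $b$, of weight $\pi_j=\delta_j^{\alpha/2}$. Its probe is $-b$, of weight $\epsilon_j=\frac32\delta_j/\pi_j\le\frac32\pi_j$. The noises are as above.

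For every $m$, the weights $\epsilon_j$ tend to zero geometrically, and
$$\pi_j\ge c\,w_j\delta_j^{s}.\tag{3.8}$$

A *negative cluster* is the reflection in zero of a positive cluster, noises included. We take one positive and one negative cluster at each level. If $m$ is odd, these two use the same generators. Apart from this, different clusters use disjoint sets of generators. A *block* consists of all sites on one such set of generators. So a block is one cluster for even $m$, and a pair of clusters for odd $m$.

The resulting measure $\nu$ is finite and absolutely continuous, and it is symmetric for odd $m$. In a sum of at most $m$ sites, every generator has a coefficient of absolute value at most $m^2$. Such a sum therefore determines its coefficients, and distinct sums differ by at least $10m^2$. The total noise of $m$ sites is at most $m(m+1)$ in absolute value.

*Step 3: the convolution $\nu^{*m}$.* We show that
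$$\nu^{*m}\text{ has density }m\text{ on }(-1,1),\qquad \nu^{*m}([x,x+t])\le Ct^\alpha\quad(x\in\mathbb R,\ 0<t\le1).\tag{3.9}$$
Call an $m$-tuple of sites *special* if it has sum zero and consists of the probe and $k$ edge sites of one cluster.

Let $m\ge3$. Call $r\in\{1,\ldots,m\}$ *unbalanced* if $r\ne k$ in the case of even $m$, and if $r$ is odd in the case of odd $m$. Every $m$-tuple takes an unbalanced number of its entries from some block. For odd $m$ this is clear, and for even $m$ it holds because $k$ does not divide $m$. We need two facts about $r$-tuples, $r\le m$, from one block of level $j$.

(i) *The $r$-tuples with a given sum have total weight at most $C\tau_j^r$. If $r$ is unbalanced, the total is at most $C\tau_j^r/K_j$.*

To see this, fix which entries are probes and which come from a negative cluster. Let $e$ be the number of edge sites. By Lemma 3(a) there are at most $CK_j^e$ tuples with the given sum, and each has weight at most $C(\tau_j/K_j)^r$. A factor $1/K_j$ is gained if $e<r$, or if the sum involves some $v_{l,u}$. For unbalanced $r$ one of these must occur, by Lemma 3(b) for even $m$ and by Lemma 3(c) for odd $m$.

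(ii) *If $r$ is unbalanced and the sum is zero, then $r=m$ and the tuple is special.*

Let $e'$ and $p'$ count the edge sites and the probes, each with the sign of its cluster. The coefficient of $b$ gives $e'=kp'$. For even $m$ all signs agree, so $r=m|p'|$. For odd $m$ we have $r\equiv e'+p'=mp'\pmod 2$. In either case $p'\neq0$, and
$$m\ge r\ge|e'|+|p'|=m|p'|.$$
So $r=m$, $|p'|=1$ and all signs agree. This proves (ii).

It follows that every $m$-tuple with sum zero is special. For $m=2$ this is immediate. By (3.7) and the choice of $\epsilon_j$, the special tuples of the positive cluster of level $j$ contribute the density
$$m\{\chi(2^jt)-\chi(2^{j-1}t)\}$$
to $\nu^{*m}$. Summing over $j$ and adding the reflections gives $m\{1-\chi(|t|)\}$ for $t\ne0$. This is at most $m$, and it equals $m$ for $0<|t|<1$. No other tuple puts mass in $(-1,1)$.

An interval of length $t\le1$ receives mass from at most one value $z$ of the sum of the sites, so it remains to treat $z\ne0$. Suppose the lowest level in a tuple is $i$. One of its noises has density at most $1/\delta_i$. Hence its total noise falls in a given interval of length $t$ with probability at most
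$$\min(1,t/\delta_i)\le(t/\delta_i)^\alpha.$$

For $m=2$, at most two ordered pairs have sum $z$. Each has weight at most $C\delta_i^\alpha$, and (3.9) follows.

For $m\ge3$, a tuple with sum $z$ takes an unbalanced number of entries from some block. By (ii), these entries have nonzero sum. So this block is one of the at most $m$ blocks whose generators occur in $z$. Fix it, and let $j$ be its level.

Now assign the $m$ positions to blocks, of levels $i_1,\ldots,i_m$, giving the fixed block an unbalanced number of positions. The sum within each block is determined by $z$. By (i), the tuples with this assignment and sum $z$ have total weight at most $CK_j^{-1}\tau_{i_1}\cdots\tau_{i_m}$. By (3.6), the assignments with lowest level $i$ together contribute at most $CK_j^{-1}\tau_i^m$. Since $i\le j$, the mass given to the interval is at most
$$Ct^\alpha K_j^{-1}\sum_{i\le j}\tau_i^m\delta_i^{-\alpha}\le Ct^\alpha K_j^{-1}\sum_{i\le j}K_i\le Ct^\alpha .$$
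This proves (3.9).

*Step 4: the law $F$.* Choose $\lambda>0$ so small that $\lambda\nu(\mathbb R)<1-2^{-1/m}$, and let
$$F=\{1-\lambda\nu(\mathbb R)\}\,N(\mu,1)+\lambda\nu .$$
For odd $m$ take $\mu=0$. For even $m$, the probability $P(S_m\le0)$ is continuous in $\mu$. It exceeds $1/2$ for large negative $\mu$ and is below $1/2$ for large positive $\mu$. Choose $\mu$ to make it equal to $1/2$.

The measure $F^{*m}-\lambda^m\nu^{*m}$ is the convolution of a normal law with a nonzero finite measure. So it has a bounded, positive, infinitely differentiable density. Together with (3.9), this proves (a). In particular Theorem 1 applies, and (3.2) and (3.4) give
$$V(J)\le C|J|^{1+s}\qquad\text{for all intervals }J\subset(-1,1).\tag{3.10}$$
The function $f_0$ is strictly decreasing, so $f_0(X)$ has positive variance.

*Step 5: the remainder.* Both $H$ and $L_n$ are continuous. By (3.1), the definition of $\theta_n$ and Lemma 1(a),
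$$n^{1/2}\{H(\theta_n)-1/2\}+L_n(\theta_n)=O_P(n^{-1/2}).$$
Since $\theta_n=O_P(n^{-1/2})$ and $H$ is smooth near zero, it follows that
$$h_0R_n=-\{L_n(\theta_n)-L_n(0)\}+O_P(n^{-1/2}).\tag{3.11}$$

Define $j$ by $4^j\le n<4^{j+1}$, and write $\delta=\delta_j$ and $\sigma_n=(\delta\pi_j)^{1/2}$. By (3.8) and (3.5),
$$\sigma_n\ge c\,w_j^{1/2}n^{-(1+s)/4}\ge c\,n^{-(1+s)/4}/\log n.\tag{3.12}$$

Generate each observation by first choosing a component of the mixture $F$. *Mark* the observation if its component is the probe $-kb$ of the positive cluster of level $j$. This has probability $p_n=\lambda\epsilon_j\asymp\delta/\pi_j$. We have $np_n\to\infty$, and $p_n$ is bounded by a negative power of $n$ for large $n$. Let $N$ be the number of marked observations among the first $n$. Let $\mathcal G_n$ be the $\sigma$-field generated by their indices and by the unmarked observations among the first $n$.

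We replace $\theta_n$ in (3.11) by a $\mathcal G_n$-measurable point. Put $T_n=-L_n(0)/(h_0n^{1/2})$. Obtain $T_n'$ from $T_n$ by replacing $f_0(X_i)$, for each marked $i$, with $Ef_0(-kb+\delta Y)$. Then $T_n'$ is $\mathcal G_n$-measurable, and $E(T_n-T_n')^2\le Cp_n/n$. Also $\theta_n-T_n=O_P(n^{-3/4})$, by Theorem 1 and Lemma 1(a). Hence, for some $\gamma\in(0,1/4)$,
$$\theta_n-T_n'=o_P(n^{-1/2-\gamma}).\tag{3.13}$$
Moreover $n^{1/2}T_n'$ has a nondegenerate normal limit, and $1\le n^{1/2}\delta<2$. Therefore the events
$$E_n=\{3\delta/2\le T_n'\le2\delta,\ N\ge np_n/2\}\in\mathcal G_n$$
satisfy $\liminf P(E_n)>0$.

Cover $[0,3\delta]$ by $O(n^\gamma)$ consecutive intervals of length $n^{-1/2-\gamma}$. Apply Lemma 1(b) to each, with $x=\log n$ and the bound (3.10). The largest oscillation of $L_n$ over one of them is
$$O_P\big(n^{-(1+s)/4-\gamma/2}(\log n)^{1/2}+n^{-1/2}\log n\big).$$
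This is $o_P(\sigma_n)$, by (3.12) and $s<1$. So (3.11) and (3.13) give, on $E_n$,
$$h_0R_n=-\{L_n(T_n')-L_n(0)\}+o_P(\sigma_n).\tag{3.14}$$

Take $t\in[3\delta/2,2\delta]$ and a marked value $x=-kb+\delta y$. Then
$$f_t(x)-f_0(x)=P(-\delta y<S_k-kb\le t-\delta y).$$
The part of $F^{*k}$ with a normal factor contributes $O(\delta)$. In the remaining part $\lambda^k\nu^{*k}$, only $k$-tuples of sites with sum $kb$ contribute. Adding the probe to such a tuple gives sum zero, hence a special tuple. So these are exactly the tuples of edge sites counted by $\pi_j$. Therefore, uniformly in $t$ and $y$,
$$\pi_j^{-1}\{f_t(x)-f_0(x)\}=\lambda^kP(W\le t/\delta-y)+O(\epsilon_j).$$
The probability on the right is at least $P(W\le1/4)>0$ for $1\le y\le5/4$, and it vanishes for $2\le y\le3$. The variable $Y$ gives positive probability to both ranges.

Consequently, on $E_n$ and for large $n$, conditionally on $\mathcal G_n$,
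$$L_n(T_n')-L_n(0)=\text{constant}+mn^{-1/2}\pi_j\sum_{i=1}^N\xi_i,$$
where the $\xi_i$ are i.i.d. with $|\xi_i|\le C$ and variance at least $c$. The conditional standard deviation is at least $c\pi_jp_n^{1/2}\ge c\sigma_n$. Since $N\ge np_n/2\to\infty$, the Berry–Esseen theorem gives a $c_1>0$ such that, on $E_n$ and for large $n$,
$$P\big(|L_n(T_n')-L_n(0)|\ge c_1\sigma_n\mid\mathcal G_n\big)\ge1/2 .$$
With (3.14), this shows that
$$P(|R_n|\ge c\sigma_n)\ge c\quad\text{for all large }n.\tag{3.15}$$

Part (c) follows from (3.12). For $n=4^{j_i}$, (3.5) and (3.12) give $\sigma_n\ge c2^{i/2}\eta_nn^{-(1+s)/4}$. So (3.15) proves the first assertion of (b), and it shows that the upper limit in (b) is infinite with positive probability. That event is invariant under finite permutations of the observations. By the Hewitt–Savage law, its probability is one. ∎

The first lemma collects known facts about empirical processes. Write $\omega_n(J)=\sup_{t,t'\in J}|L_n(t)-L_n(t')|$.

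LEMMA 1. *The following hold for every $F$.*

*(a) $\sup_t|D_n(t)|$ is $O_P(n^{-1/2})$, and it is $O(n^{-1/2}\log\log n)$ almost surely.*

*(b) There is a constant $C$, depending only on $m$, such that for every compact interval $J$, every $n$ and every $x\ge1$,*
$$P\Big(\max_{l\le n}(l/n)^{1/2}\omega_l(J)>C\{(xV(J))^{1/2}+xn^{-1/2}\}\Big)\le Ce^{-x}.$$

PROOF. The kernels $I(x_1+\cdots+x_m\le t)$ form a uniformly bounded Vapnik–Chervonenkis (VC) class. Right continuity in $t$ makes all suprema countable. Uniformly over such a class, the term of order $r$ in the Hoeffding decomposition is $O_P(n^{-r/2})$ (Sherman (1994)), and it is $O((\log\log n/n)^{r/2})$ almost surely (Arcones and Giné (1995)). Since $n^{-1/2}D_n$ is the sum of the terms with $r\ge2$, (a) follows.

Let $J=[t_0,t_1]$. The functions $f_t-f_{t_0}$, $t\in J$, have nested subgraphs. So they form a VC subgraph class of bounded index, with envelope $f_{t_1}-f_{t_0}\le1$. Put $Z=\sup_{t\in J}|L_n(t)-L_n(t_0)|$. Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) bound $EZ$ by a constant times the $L^2$ norm of the envelope, that is, $EZ\le CV(J)^{1/2}$. Talagrand's inequality (see Bousquet (2002)) gives
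$$P\big(Z>2EZ+C\{(xV(J))^{1/2}+xn^{-1/2}\}\big)\le e^{-x}.$$
Finally, partial sums $\Sigma_l$ of i.i.d. random vectors satisfy $P(\max_{l\le n}\|\Sigma_l\|>u)\le9P(\|\Sigma_n\|>u/30)$ (Montgomery-Smith (1993)). This proves (b). ∎

The passage from a local variance to a rate follows Arcones (1996). We prove the version that needs only an upper bound on the variance.

LEMMA 2. *Let $0\le s\le1$. If (I) holds and $V([-t,t])=O(t^{1+s})$ as $t\downarrow0$, then (2.1) holds.*

PROOF. Put $\Delta_n(t)=n^{1/2}\sup_{|u|\le t}|H_n(u)-H_n(0)-h_0u|$. By (3.1) and (I), for small $t$,
$$\Delta_n(t)\le\omega_n([-t,t])+2\sup_u|D_n(u)|+Cn^{1/2}t^{(3+s)/2}.\tag{3.16}$$
Suppose that
$$n^{1/2}|H_n(0)-1/2|+\Delta_n(t)<n^{1/2}h_0t/2.\tag{3.17}$$
Then $H_n(-t/2)<1/2<H_n(t/2)$, so $|\theta_n|\le t/2$. The inequalities $H_n(\theta_n-)\le1/2\le H_n(\theta_n)$ now give $h_0|R_n|\le\Delta_n(t)$.

First take $t=Mn^{-1/2}$. For each fixed $M$, Lemma 1 and (3.16) give $\Delta_n(t)=O_P(n^{-(1+s)/4})$. The lower limit of the probability of (3.17) tends to one as $M\to\infty$. This proves the first half of (2.1).

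Next let $\ell_n=\log\log n$ and $t_n=M(\ell_n/n)^{1/2}$. On each range $2^{i-1}<n\le2^i$, apply Lemma 1(b) with the largest $t_n$ in that range and $x=2\log i$. By the Borel–Cantelli lemma, almost surely
$$\omega_n([-t_n,t_n])=O\big(t_n^{(1+s)/2}\ell_n^{1/2}+n^{-1/2}\ell_n\big).$$
So $\Delta_n(t_n)=O(n^{-(1+s)/4}\ell_n^{(3+s)/4})$ almost surely, by (3.16) and Lemma 1(a). If $M$ is large enough, the law of the iterated logarithm for $L_n(0)$ shows that (3.17) holds eventually with $t=t_n$. This proves the second half. ∎

LEMMA 3. *Let $k\ge2$ and $K\ge1$. In the free abelian group with generators $v_{l,u}$, where $l\in\mathbb Z/k\mathbb Z$ and $1\le u\le K$, call $v_{l,u}-v_{l+1,u'}$ an edge of layer $l$. Fix $1\le e\le k+1$, signs $\varepsilon_1,\ldots,\varepsilon_e$ and a group element $y$. Let $\mathcal N$ be the number of $e$-tuples of edges with $\sum_i\varepsilon_ix_i=y$.*

*(a) $\mathcal N\le CK^e$, and $\mathcal N\le CK^{e-1}$ if $y\ne0$. Here $C$ depends only on $k$.*

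*(b) If $y=0$ and all signs agree, then $\mathcal N=k!\,K^k$ for $e=k$, and $\mathcal N=0$ otherwise.*

*(c) If $y=0$, $k$ is even and $e$ is odd, then $\mathcal N=0$.*

PROOF. A tuple of edges fills $2e$ slots with generators. There are boundedly many patterns of equalities among the slots, so fix one. A generator that is used but does not occur in $y$ fills at least two slots, and it can be chosen in at most $kK$ ways. There are at most $e$ such generators, and at most $e-1$ if $y\ne0$. If $\mathcal N>0$, then at most $2e$ generators occur in $y$, so the other slots can be filled in boundedly many ways. This proves (a).

For (b), let $n_l$ be the number of edges of layer $l$. Adding the coefficients of $v_{l,1},\ldots,v_{l,K}$ gives $n_l=n_{l-1}$. So $k$ divides $e$, which forces $e=k$ and $n_l=1$ for all $l$. The edges must then form a cycle through the layers. There are $K^k$ such cycles, and each has $k!$ orderings.

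For (c), every edge contains exactly one generator $v_{l,u}$ with $l$ even. The coefficients of these generators in $\sum_i\varepsilon_ix_i$ therefore have an odd total, so the sum is not zero. ∎
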